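# Worst-case convergence rates of smoothed sharp augmented Lagrangian methods for degenerate nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed sharp augmented Lagrangian methods of Romero, Fernández and Torres accept stationary points of their subproblems. They reduce infeasibility superlinearly under linear independence of the constraint gradients and second-order sufficiency. This paper determines how much of that speed survives without linear independence. We consider runs that converge to a feasible point, with an eventually inactive multiplier safeguard and with barrier parameters and tolerances tied to the infeasibility. Suppose that the Hessians are Lipschitz continuous, that the set of Lagrange multipliers has dimension $d\ge2$, and that one multiplier satisfies second-order sufficiency. Then the primal error after $k$ iterations is eventually at most $\exp(-ck^{d/(d-1)})$. For every $d\ge2$, we construct a run on a quadratic problem showing that the exponent $d/(d-1)$ cannot be improved. We also find optimal exponents when the subproblems are solved to second order, when the data are only twice continuously differentiable, and when analyticity and a local saddle point condition replace second-order sufficiency.

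## 1 Introduction

Consider the equality-constrained problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Its Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. At a stationary point $\bar x$, the Lagrange multipliers form an affine set of dimension

$$d=m-\operatorname{rank}h'(\bar x).$$

The linear independence constraint qualification (LICQ) says that $d=0$. A multiplier $\lambda^*$ satisfies the second-order sufficient condition (SOSC) if the quadratic form $\nabla^2_{xx}L(\bar x,\lambda^*)$ is positive definite on $\ker h'(\bar x)$. It is called *critical* if the restriction of this form to $\ker h'(\bar x)$ is singular.

The Powell–Hestenes–Rockafellar (PHR) and sharp augmented Lagrangians are

$$\bar L_2(x;\lambda,r)=L(x,\lambda)+\frac r2\|h(x)\|^2,\qquad \bar L_1(x;\lambda,r)=L(x,\lambda)+r\|h(x)\|.$$

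Romero, Fernández and Torres [14] replace the second function by

$$\hat L^s_{\lambda,r}(x,t)=L(x,\lambda)+\frac r{2t}\left(\|h(x)\|^2+s^2\right)+\frac r2t,\qquad t>0,$$

and propose two algorithms that need only approximate stationary points. Under LICQ and SOSC, they show that a convergent run with suitable parameters has bounded penalty parameters and satisfies $\|h(x^{k+1})\|=o(\|h(x^k)\|)$ [14, Sect. 4].

For the PHR method, rates without LICQ are known when the dual iterates start near a suitable multiplier. Fernández and Solodov [7] require that this multiplier satisfy SOSC, and Izmailov, Kurennoy and Solodov [9] require that it be noncritical. Neither result covers a dual sequence that tends to a critical multiplier. For Newton's method, such multipliers are known to attract the iterates and slow them down [10]. Recent work on safeguarded methods [11] and on other smoothings of the sharp Lagrangian [4] obtains bounded multipliers and stationary limit points under constraint qualifications.

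Here we give upper and lower bounds that allow critical limits. They concern *admissible* runs: $x^k$ tends to a feasible point $\bar x$, the multiplier safeguard is eventually inactive, and the parameters are tied to $\|h(x^k)\|$ as specified in Section 2. The table lists the bounds on $\|h(x^k)\|$ for large $k$. Constants may depend on the problem and the run.

| Further assumptions | Every admissible run: at most | Some problem and run: at least |
|---|---|---|
| SOSC at some multiplier, Lipschitz Hessians, $d\ge2$ | $\exp(-ck^{d/(d-1)})$ | $\exp(-Ck^{d/(d-1)})$, for each $d\ge2$ |
| The same, with approximate second-order points of the subproblems | $\exp(-ck^2)$ | $\exp(-Ck^2)$, with $d=3$ |
| SOSC at some multiplier, $C^2$ data | $k^{-k}$ | $k^{-\alpha k}$, for each $\alpha>1$ |
| Analytic data, $\bar x$ locally minimizes some $\bar L_2(\cdot;\lambda^*,r^*)$ | $k^{-k/2}$ | $k^{-\alpha k}$, for each $\alpha>1/2$ |
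| None | $\exp(-ck)$ | $\exp(-Ck)$, even when the sharp dual problem has a solution |

The first row is the main result. In that setting, the worst-case number of outer iterations needed for infeasibility $\epsilon$ has order $(\log(1/\epsilon))^{1-1/d}$. Its lower bound uses exact stationary points of the subproblems. By the second row, this cannot be done with minimizers when $d\ge3$. The other lower bounds use global minimizers.

The link behind these results is that, near a degenerate solution, the multiplier update resembles the relaxation method for linear inequalities [1, 13], with the inequalities visited in an uncontrolled order. The closest quantitative result we know is due to Güntürk and Thao [8]. They prove root-exponential decay of the rearranged step lengths for unrestricted relaxed projections onto finitely many subspaces. Our setting involves a continuum of inequalities and inexact steps, and it requires an exponent that depends only on the dimension.

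Section 2 recalls the algorithms and states the hypotheses. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 collects the conclusions.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. The letters $c$ and $C$ denote positive constants that are independent of the iteration indices and may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for large $k$.

## 2 Inexact methods

Variants F and V below are Algorithms 2 and 3 of [14], respectively. We omit the stopping test and write $v_k=\|h(x^k)\|$.

> **Algorithm 1: Smoothed sharp augmented Lagrangian**
>
> **Step 0: Initialization.** Fix a box $\Omega=[\lambda_{\min},\lambda_{\max}]^m$, $\tau\in(0,1)$ and $\gamma>1$. Choose $x^0$, $\bar\lambda^0\in\Omega$ and $r_0>0$. Put $k=0$.
>
> **Step 1: Primal update.** Choose $s_k>0$ and $\varepsilon_k\ge0$.
>
> - *Variant F.* Put $t_{k+1}=\sqrt{v_k^2+s_k^2}$ and find $x^{k+1}$ with $\|\nabla_x\hat L^{s_k}_{\bar\lambda^k,r_k}(x^{k+1},t_{k+1})\|\le\varepsilon_k$.
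> - *Variant V.* Find $x^{k+1}$ and $t_{k+1}>0$ with $\|\nabla\hat L^{s_k}_{\bar\lambda^k,r_k}(x^{k+1},t_{k+1})\|\le\varepsilon_k$.
>
> **Step 2: Dual update.** Put $\lambda^{k+1}=\bar\lambda^k+r_kh(x^{k+1})/t_{k+1}$.
>
> **Step 3: Penalty update.** Put $r_{k+1}=r_k$ if $v_{k+1}\le\tau v_k$, and $r_{k+1}=\gamma r_k$ otherwise.
>
> **Step 4: Safeguard.** Let $\bar\lambda^{k+1}$ be the projection of $\lambda^{k+1}$ onto $\Omega$. Increase $k$ and return to Step 1.

An infinite run of either variant is *admissible* if it satisfies the following hypotheses.

- **(H1)** $x^k\to\bar x$ and $h(\bar x)=0$.
- **(H2)** $\lambda^k\in\Omega$, and hence $\bar\lambda^k=\lambda^k$, for all large $k$.
- **(H3)** $\varepsilon_k=O(v_k)$ and $s_k=O(v_k)$. In Variant V, also $v_k=O(s_k)$.

In the setting of [14, Sect. 4], (H2) follows from LICQ when the multiplier is interior to $\Omega$. Here it is an assumption. The last condition in (H3) makes the smoothing parameter of Variant V comparable to that of Variant F.

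Since $s_k>0$, (H3) gives $v_k>0$ for large $k$. For such $k$ we write

$$\lambda^k-\lambda^{k-1}=\delta_ku^k,\qquad u^k=\frac{h(x^k)}{v_k},\qquad \delta_k=\frac{r_{k-1}v_k}{t_k}.$$

The first lemma reduces the study of the rate to that of the dual step lengths $\delta_k$.

**Lemma 2.1.** *In an admissible run, $r_k$ is eventually constant and, for large $k$,*

$$v_k\le\tau v_{k-1},\qquad v_k\asymp\delta_kv_{k-1},\qquad \|\nabla_xL(x^k,\lambda^k)\|=O(v_{k-1}). \tag{2}$$

*Proof.* In Variant V, the derivative with respect to $t$ gives

$$\left|1-\frac{v_{k+1}^2+s_k^2}{t_{k+1}^2}\right|\le\frac{2\varepsilon_k}{r_k}\to0.$$

Thus $cv_k\le t_{k+1}\le C(v_k+v_{k+1})$ in both variants. By (H2), $\{\delta_k\}$ is bounded. If $r_k\to\infty$, the identity $v_{k+1}=t_{k+1}\delta_{k+1}/r_k$ gives $v_{k+1}=o(v_k)$. Step 3 then stops increasing $r_k$, a contradiction.

Hence $r_k$ is eventually constant, the test in Step 3 eventually holds, and $t_{k+1}\asymp v_k$. This proves the first two relations. The third holds because the $x$-gradient in Step 1 equals $\nabla_xL(x^{k+1},\lambda^{k+1})$. ∎

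## 3 Upper bounds without constraint qualifications

In Sections 3.1–3.3 the run is admissible, and we also assume:

- **(H4)** Some Lagrange multiplier $\lambda^*$ at $\bar x$ satisfies SOSC.

The dual iterates need not be close to $\lambda^*$. Translating $x$, replacing $f$ by $L(\cdot,\lambda^*)$ and replacing $\lambda$ by $\lambda-\lambda^*$, we may suppose that $\bar x=0$ and $\lambda^*=0$. Put

$$J=h'(0),\qquad A(\lambda)=\nabla^2_{xx}L(0,\lambda),\qquad B(w,w')=h''(0)[w,w'],$$

and let $P$ be the orthogonal projector onto the range of $J$. Then

$$\langle w,A(\lambda)w'\rangle=\langle w,A(0)w'\rangle+\langle\lambda,B(w,w')\rangle. \tag{3}$$

Uniformly for bounded $\lambda$, Taylor's formula gives

$$\nabla_xL(x,\lambda)=J^\top\lambda+A(\lambda)x+o(\|x\|),\qquad h(x)=Jx+\tfrac12B(x,x)+o(\|x\|^2). \tag{4}$$

If the Hessians are Lipschitz near $0$, the remainders are $O(\|x\|^2)$ and $O(\|x\|^3)$.

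### 3.1 Twice continuously differentiable data

Let $e_k=v_{k-2}^{1/4}$. Call an index $k$ *long* if $\delta_k\ge e_k$, and *short* otherwise. By (2), $e_{k+1}\le\tau^{1/4}e_k$ for large $k$. In particular, the short steps after index $k$ have total length $O(e_k)$.

**Lemma 3.1.** *For all large $k$,*

$$\|x^k\|^2=O(v_k+v_{k-1}^2),\qquad \|x^k\|+\|P\lambda^k\|=O(v_{k-1}^{1/2}). \tag{5}$$

*For all large long $k$,*

$$\|Pu^k\|=O(e_k),\qquad v_k\ge cv_{k-1}^{5/4},\qquad \|x^k\|^2\asymp v_k,\qquad \langle\lambda^k,u^k\rangle\le-c. \tag{6}$$

*Proof.* Write $x=x^k$, $\lambda=\lambda^k$ and $\nu=v_{k-1}$. From (2) and (4),

$$\|P\lambda\|\le C\|J^\top\lambda\|=O(\|x\|+\nu),\qquad \|Jx\|=O(\nu+\|x\|^2).$$

Hence $\langle\lambda,Jx\rangle=\langle P\lambda,Jx\rangle=O(\nu\|x\|+\nu^2+\|x\|^3)$. Take the inner product of the first expansion in (4) with $x$, and eliminate $B(x,x)$ using (3) and the second expansion. This gives

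$$\langle x,A(0)x\rangle+2\langle\lambda,h(x)\rangle=O(\nu\|x\|+\nu^2)+o(\|x\|^2).$$

By (H4), $A(0)+CJ^\top J$ is positive definite for large $C$ (the Finsler–Debreu lemma; see [3]). Using the bound on $\|Jx\|$ and Young's inequality, we obtain

$$c\|x^k\|^2+\langle\lambda^k,h(x^k)\rangle\le Cv_{k-1}^2. \tag{7}$$

Since $\{\lambda^k\}$ is bounded, (5) follows.

Now let $k$ be long. By (5), $\delta_kPu^k=P\lambda^k-P\lambda^{k-1}=O(e_k^2)$, so $\|Pu^k\|=O(e_k)$. It follows that

$$v_k\le2\|(I-P)h(x^k)\|=O(\|x^k\|^2).$$

By (2), $v_k\ge ce_kv_{k-1}\ge cv_{k-1}^{5/4}$, and therefore $v_{k-1}^2=o(v_k)$. Now (5) gives $\|x^k\|^2\asymp v_k$. Dividing (7) by $v_k$ proves the last inequality in (6). ∎

That inequality permits the classical finite-length argument for Fejér monotone sequences whose target set has an interior point [2, Chap. 5].

**Theorem 3.1.** *Under (H1)–(H4), $\sum\delta_k<\infty$. Consequently, $\{\lambda^k\}$ converges, the ratios $v_k/v_{k-1}$ are summable, and $k\,v_k^{1/k}\to0$.*

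*Proof.* We have $\|\lambda^{k-1}\|^2-\|\lambda^k\|^2\ge-2\delta_k\langle\lambda^k,u^k\rangle$. The right side is at least $c\delta_k-Ce_k$, by (6) if $k$ is long and by boundedness if $k$ is short. Summing gives $\sum\delta_k<\infty$, so the ratios are summable by (2).

Let $S_j=\sum_{i>j}v_i/v_{i-1}$. The arithmetic–geometric mean inequality gives $v_k\le v_j\,(S_j/(k-j))^{k-j}$. Hence $\limsup_k k\,v_k^{1/k}\le S_j$, and $S_j\to0$. ∎

### 3.2 Lipschitz continuous Hessians

For smoother data, the symmetry of the Hessian imposes a further restriction. If two primal iterates have similar directions, the displacement between their multipliers is nearly orthogonal to both dual steps.

**Lemma 3.2.** *Suppose that the Hessians of $f$ and $h$ are Lipschitz near $\bar x$. There are a unit vector $a$, a number $\kappa\in(0,1]$ and bounded vectors $w^k\in\ker J$ such that, for all large long indices $i$ and $j$,*

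$$\langle a,u^i\rangle\ge\kappa, \tag{8}$$

$$|\langle u^i,\lambda^j-\lambda^i\rangle|\le C_0\|w^j-w^i\|\,\|\lambda^j-\lambda^i\|+C_0(e_i+e_j). \tag{9}$$

*Proof.* We may assume that there are infinitely many long indices. By (6), the limit $\hat\lambda$ of $\{\lambda^k\}$ is nonzero, and (8) holds with $a=-\hat\lambda/\|\hat\lambda\|$.

For long $i$, let $w^i$ be the projection of $x^i/\sqrt{2v_i}$ onto $\ker J$. These vectors are bounded by (6). Also $Jx^i=O(v_i)$ by (4) and (6), so

$$x^i=\sqrt{2v_i}\,w^i+O(v_i).$$

Insert this into the first expansion in (4). Uniformly for $w$ in a bounded subset of $\ker J$, relations (2) and (6) give

$$\langle w,A(\lambda^i)w^i\rangle=O(v_{i-1}/\sqrt{v_i})=O(v_{i-1}^{3/8})=O(e_i). \tag{10}$$

The second expansion and $Pu^i=O(e_i)$ give $u^i=(I-P)B(w^i,w^i)+O(e_i)$. By (5), $P(\lambda^j-\lambda^i)=O(e_i+e_j)$. Thus, for every large $j$, long or short,

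$$\langle u^i,\lambda^j-\lambda^i\rangle=\langle B(w^i,w^i),\lambda^j-\lambda^i\rangle+O(e_i+e_j). \tag{11}$$

If $j$ is also long, then (3), symmetry and (10) yield

$$\langle B(w^i,w^j),\lambda^j-\lambda^i\rangle=\langle w^i,A(\lambda^j)w^j\rangle-\langle w^j,A(\lambda^i)w^i\rangle=O(e_i+e_j).$$

Subtracting this from (11) proves (9). ∎

The next lemma is purely geometric. It shows that a polygonal path with these properties has few large steps.

**Lemma 3.3.** *Let $d,q\ge1$ and $p\ge0$ be integers, let $\kappa\in(0,1]$ and $\omega>0$, and put $\eta_d=(\kappa/16)^d$. Consider a finite path with steps $z^i-z^{i-1}=\delta_iu^i$, where $\|u^i\|=1$, $\delta_i>0$ and $\sum\delta_i\le2^p\omega$. Assume the following.*

*(a) There are a unit vector $a$ and a $d$-dimensional subspace $N$ with $\langle a,u^i\rangle\ge\kappa$ and $\operatorname{dist}(u^i,N)\le\eta_d$ for all $i$.*

*(b) The steps can be colored with $q$ colors so that, whenever $i$ and $j$ have the same color,*

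$$|\langle u^i,z^j-z^i\rangle|\le\eta_d\left(\|z^j-z^i\|+\omega\right).$$

*Then at most $K(1+p)^{d-1}$ steps satisfy $\delta_i\ge\omega$, where $K$ depends only on $d$, $q$ and $\kappa$.*

*Proof.* Write $\eta=\eta_d$ and $\sigma_i=\delta_1+\dots+\delta_i$. For $i<j$, assumption (a) gives

$$\kappa(\sigma_j-\sigma_i)\le\|z^j-z^i\|\le\sigma_j-\sigma_i,\qquad \operatorname{dist}(z^j-z^i,N)\le\eta(\sigma_j-\sigma_i). \tag{12}$$

We use induction on $d$.

*The case $d=1$.* The projections of the $u^i$ onto the line $N$ have positive inner product with $a$, so they all point the same way. Therefore $\langle u^i,u^j\rangle\ge1-2\eta^2\ge1/2$ for all $i,j$. If $i<j$ have the same color and $\delta_j\ge\omega$, then

$$\tfrac12(\sigma_j-\sigma_i)\le\langle u^i,z^j-z^i\rangle\le2\eta(\sigma_j-\sigma_i),$$

which is impossible. Thus at most $q$ steps satisfy $\delta_i\ge\omega$.

*The case $d\ge2$.* For $b\in\{\omega,2\omega,\dots,2^p\omega\}$, a *block of width $b$* is a nonempty set of the form

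$$\{i:(\nu-1)b<\sigma_i\le\nu b\},\qquad \nu=1,2,\dots$$

Call a block *thin* if all its vectors $u^i$ lie within distance $\eta_{d-1}$ of one $(d-1)$-dimensional subspace, and *thick* otherwise. We claim that each width has at most

$$M=2^q(2/\eta+2)$$

thick blocks.

Let $I$ be a thick block of width $b$. Let $I'$ be a later block of the same width in which exactly the same colors occur. Fix $i_0\in I$ and $j_0\in I'$, put $g=\sigma_{j_0}-\sigma_{i_0}$, and let $y$ be the projection of $z^{j_0}-z^{i_0}$ onto $N$. By (12), $\|y\|\ge\kappa g/2>0$.

Since $I$ is thick, some $i\in I$ satisfies $\operatorname{dist}(u^i,N\cap y^\perp)>\eta_{d-1}$. This distance is at most $\eta+|\langle u^i,y\rangle|/\|y\|$. Hence

$$|\langle u^i,y\rangle|\ge\tfrac12\eta_{d-1}\|y\|\ge4\eta g.$$

Choose $j\in I'$ with the color of $i$. By (12),

$$\|z^j-z^i-y\|\le2b+\eta g,\qquad \|z^j-z^i\|\le g+2b.$$

Assumption (b) and $\omega\le b$ now give $3\eta g-2b\le\eta(g+3b)$, so $g\le2b/\eta$. The positions $\nu$ of $I$ and $I'$ therefore differ by at most $2/\eta+1$. There are at most $2^q$ sets of colors, and the claim follows.

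The blocks form a binary tree whose root has width $2^p\omega$. Every index lies either in a thick block of width $\omega$, or in a thin block that is the root or a child of a thick block.

There are at most $M$ blocks of the first kind, and each contains at most one step with $\delta_i\ge\omega$. There are at most $1+2Mp$ blocks of the second kind. Each is a subpath satisfying the assumptions in dimension $d-1$, because $\eta_d\le\eta_{d-1}$. If $K'$ is the constant for that dimension, the total count is at most

$$M+(1+2Mp)K'(1+p)^{d-2}.$$

This completes the induction. ∎

We can now prove the main upper bound.

**Theorem 3.2.** *Assume (H1)–(H4), and let the Hessians of $f$ and $h$ be Lipschitz near $\bar x$.*

*(a) If $d\ge2$, then $\|x^k-\bar x\|+v_k\le\exp(-ck^{d/(d-1)})$ for large $k$.*

*(b) If $d\le1$, there is $\beta>1$ such that $\|x^k-\bar x\|+v_k\le\exp(-\beta^k)$ for large $k$.*

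*Proof.* By (5), it suffices to estimate $v_k$.

Suppose that $d\ge1$. Partition a ball containing the vectors $w^i$ into finitely many sets of diameter at most $\eta_d/C_0$. Color each long index by the set that contains $w^i$.

For large $k$, form a path by concatenating the long steps with indices in $(k,2k]$. Its length is at most $1$, by Theorem 3.1. Assumption (a) of Lemma 3.3 holds with $N=\ker J^\top$, by (6) and (8).

Omitting the short steps changes each displacement $\lambda^j-\lambda^i$ by $O(e_k)$. Thus (9) gives assumption (b) for every $\omega\ge C_1e_k$, with a constant $C_1\ge1$ independent of $k$. The omitted steps are all shorter than such an $\omega$. Taking $\omega=2^{-p}$, we obtain

$$\#\{i\in(k,2k]:\delta_i\ge2^{-p}\}\le K(1+p)^{d-1}\quad\text{whenever } 2^{-p}\ge C_1e_k, \tag{13}$$

with $K$ independent of $k$ and of the integer $p\ge0$.

(a) Take $p=\lfloor\theta k^{1/(d-1)}\rfloor$, with $\theta>0$ small and fixed. Since $e_k=O(\tau^{k/4})$, the condition in (13) holds for large $k$, and the count is at most $k/2$. By (2), at least $k/2$ of the ratios $v_i/v_{i-1}$ with $k<i\le2k$ are at most $C2^{-p}$. The other ratios are at most $1$. Hence

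$$v_{2k}\le(C2^{-p})^{k/2}v_k\le\exp(-ck^{d/(d-1)}).$$

Monotonicity extends the bound to odd indices.

(b) If $d=1$, take the largest $p$ allowed in (13), and put $Q=\lfloor K\rfloor+1$. Some $i\in(k,k+Q]$ then has $\delta_i=O(e_k)$. If $d=0$, then $P=I$, so (6) excludes large long indices, and the same conclusion holds with $Q=1$. In both cases,

$$v_{k+Q}\le Ce_kv_k\le v_{k-2}^{6/5}$$

for large $k$. Iterating this inequality proves (b). ∎

### 3.3 Second-order stationary points

If the subproblem solver also controls negative curvature, the exponent is at least $2$ in every dimension.

**Proposition 3.1.** *Under the assumptions of Theorem 3.2, suppose also that*

$$\nabla^2_{xx}\hat L^{s_k}_{\bar\lambda^k,r_k}(x^{k+1},t_{k+1})\succeq-Cv_kI$$

*for large $k$. Then $\|x^k-\bar x\|+v_k\le\exp(-ck^2)$ for large $k$.*

*Proof.* At $x^k$, the Hessian in question is

$$\nabla^2_{xx}L(x^k,\lambda^k)+(\delta_k/v_k)\,h'(x^k)^\top h'(x^k).$$

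For bounded $w\in\ker J$ we have $h'(x^k)w=O(\|x^k\|)$. Thus (2) and (5) give $\langle w,A(\lambda^k)w\rangle\ge-C(\delta_k+e_k)$. For long $i>k$, relations (3), (10) and (11) then imply

$$\langle u^i,\lambda^i-\lambda^k\rangle=-\langle w^i,A(\lambda^k)w^i\rangle+O(e_k)\le C(\delta_k+e_k).$$

Let $\ell_k=\sum_{i>k}\delta_i$ and $\hat\lambda=\lim\lambda^k$. Telescoping $\|\lambda^i-\lambda^k\|^2$ over $i>k$ yields

$$\|\hat\lambda-\lambda^k\|^2\le2\sum_{i>k}\delta_i\langle u^i,\lambda^i-\lambda^k\rangle\le C(\delta_k+e_k)\ell_k,$$

where the short steps contribute $O(e_k\ell_k)$. By (8), we also have $\|\hat\lambda-\lambda^k\|\ge\kappa\ell_k-Ce_k$. Together these give

$$\ell_k\le C(\delta_k+e_k)=C(\ell_{k-1}-\ell_k+e_k).$$

Thus $\ell_k\le\frac C{1+C}\ell_{k-1}+e_k$, so $\ell_k$ and $\delta_k$ decay geometrically. The result follows from (2) and (5). ∎

### 3.4 Analytic data

We finally replace (H4) by a weaker condition.

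- **(H4′)** There are $\lambda^*$ and $r^*>0$ such that $\bar x$ is a local minimizer of $\bar L_2(\cdot;\lambda^*,r^*)$.

We use the gradient inequality of Łojasiewicz [12]: if $F$ is real analytic near $\bar z$, there are $\theta\in(0,1)$ and $C>0$ such that $|F(z)-F(\bar z)|^\theta\le C\|\nabla F(z)\|$ near $\bar z$.

**Theorem 3.3.** *Assume (H1)–(H3) and (H4′), and let $f$ and $h$ be analytic near $\bar x$. Then the ratios $v_k/v_{k-1}$ are square summable, and $\sqrt k\,v_k^{1/k}\to0$.*

*Proof.* The function $L$ equals $f(\bar x)$ on the compact set $\{\bar x\}\times\Omega$. A finite covering therefore gives a single gradient inequality for $L$, in the variables $(x,\lambda)$, near this set. By (2), the full gradient of $L$ at $(x^k,\lambda^k)$ is $O(v_{k-1})$. Hence, for some $\alpha\in(0,1]$,

$$L(x^k,\lambda^k)\le f(\bar x)+Cv_{k-1}^{1+\alpha}.$$

By (H4′), $L(x^k,\lambda^*)\ge f(\bar x)-r^*v_k^2/2$. Subtract these inequalities and multiply by $\delta_k/v_k=O(1/v_{k-1})$. The result is $\langle\lambda^k-\lambda^*,\lambda^k-\lambda^{k-1}\rangle\le Cv_{k-1}^\alpha$, that is,

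$$\|\lambda^k-\lambda^*\|^2+\delta_k^2\le\|\lambda^{k-1}-\lambda^*\|^2+2Cv_{k-1}^\alpha.$$

The last term is summable, so $\sum\delta_k^2<\infty$. Now use (2), and apply the mean inequality to the squared ratios as in Theorem 3.1. ∎

## 4 Lower bounds

Every construction in this section works for each of the two variants. We take any $\tau\in(0,1)$, any $r=r_0\ge2/\tau$, and $s_k=v_k$. This includes the values $\tau=0.9$ and $r_0=10$ used in [14]. The box $\Omega$ is taken large enough to contain the bounded multiplier sequences below. All subproblems are solved to exact stationarity, so the runs satisfy any tolerance rule.

Following the use of fully quadratic problems in [10], we first exploit homogeneity.

**Lemma 4.1.** *Let $f$ and the components of $h$ be quadratic forms. Suppose that bounded sequences $\{\xi^k\}_{k\ge1}$ and $\{\mu^k\}_{k\ge0}\subset\Omega$ satisfy*

$$\mu^k=\mu^{k-1}+h(\xi^k),\qquad \nabla_xL(\xi^k,\mu^k)=0,\qquad 0<\delta_k:=\|h(\xi^k)\|\le1. \tag{14}$$

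*From $\bar\lambda^0=\mu^0$ and any infeasible $x^0$, there is an admissible run with $\bar x=0$, $r_k=r$, $\lambda^k=\mu^k$ and*

$$\delta_k/r\le v_k/v_{k-1}\le2\delta_k/r. \tag{15}$$

*If each $\xi^k$ globally minimizes $\bar L_2(\cdot;\mu^{k-1},1)$, this run solves every subproblem globally.*

*Proof.* Define recursively

$$t_k=\begin{cases}\sqrt2\,v_{k-1}&\text{in Variant F},\\ v_{k-1}\big/\sqrt{1-\delta_k^2/r^2}&\text{in Variant V},\end{cases}\qquad v_k=\frac{t_k\delta_k}r, \tag{16}$$

and put $x^k=\sqrt{t_k/r}\,\xi^k$. By homogeneity, $\|h(x^k)\|=v_k$, Step 2 returns $\mu^k$, and $\nabla_xL(x^k,\mu^k)=0$. In Variant V we also have $t_k^2=v_k^2+s_{k-1}^2$, which is stationarity in $t$.

Since $v_{k-1}\le t_k\le2v_{k-1}$, (15) holds. In particular, $v_k\le\tau v_{k-1}$, the penalty parameter never increases, and $x^k\to0$.

Finally, the substitution $x=\sqrt{t/r}\,\xi$ gives

$$\hat L^s_{\mu,r}(x,t)=\frac tr\bar L_2(\xi;\mu,1)+\frac{rs^2}{2t}+\frac{rt}2.$$

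The minimizers in $\xi$ do not depend on $t$, and the right side is convex in $t$. This proves the last assertion. ∎

Taking instead $x^k=\xi^k/\sqrt{\rho_k}$ shows that the same multipliers occur in the PHR method with any penalty parameters $\rho_k>0$.

### 4.1 Optimality of the exponent $d/(d-1)$

**Theorem 4.1.** *For every $d\ge2$, there are a problem defined by quadratic forms, satisfying (H4) with a multiplier set of dimension $d$, and an admissible run such that*

$$\|x^k-\bar x\|^2=v_k\ge\exp(-Ck^{d/(d-1)})\qquad(k\ge1).$$

*Proof.* Choose a basis $a_1,\dots,a_d$ of $\mathbb R^d$ consisting of unit vectors with $\langle a_i,a_j\rangle=-1/d$ for $i\ne j$. It exists because this Gram matrix has the positive eigenvalues $1/d$ and $1+1/d$. Let

$$f(x)=-x_d^2,\qquad h(x)=\sum_{i=1}^dx_i^2a_i,\qquad x\in\mathbb R^d. \tag{17}$$

The solution is $\bar x=0$, and every $\lambda\in\mathbb R^d$ is a multiplier. We have

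$$L(x,\lambda)=-\sum_{i=1}^dy_ix_i^2,$$

where $y_i=-\langle a_i,\lambda\rangle$ for $i<d$ and $y_d=1-\langle a_d,\lambda\rangle$. The map $\lambda\mapsto y$ is bijective, and SOSC holds whenever all $y_i<0$.

*Moves.* When $y_i\ge0$, define *move $i$* as follows. Take $\xi_i=\sqrt{y_i}$, set the other coordinates of $\xi$ to zero, and add $h(\xi)=y_ia_i$ to the multiplier. This move has length $y_i$. It resets $y_i$ to zero and adds $y_i/d$ to every other coordinate of $y$. In particular, $\nabla_xL$ vanishes at $\xi$ and the new multiplier.

Start from $\mu^0=0$, that is, from $y=(0,\dots,0,1)$. Moves preserve $y\ge0$, and a move of length $\delta$ lowers $\sum y_i$ by $\delta/d$. Hence every move has length at most $1$, and the total length is at most $d$. Any sequence of moves of positive length therefore satisfies the assumptions of Lemma 4.1.

*Order of the moves.* We proceed in rounds $l=1,2,\dots$. For round $l$, define the words

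$$W_1=(1),\qquad W_j=(j,W_{j-1})\text{ repeated } l \text{ times}\quad(2\le j\le d-1).$$

The round consists of move $d$ followed by $W_{d-1}$. It has at least $l^{d-2}$ moves. For example, when $d=3$ the sequence is

$$3,2,1;\quad 3,2,1,2,1;\quad 3,2,1,2,1,2,1;\quad\dots$$

*Lengths of the moves.* A move $j\ge2$ of length $\delta$ is immediately followed by a move $j-1$, of length at least $\delta/d$. That move adds at least $\delta/d^2$ to $y_j$, and $y_j$ cannot decrease before the next move $j$. So the next move $j$ has length at least $\delta/d^2$.

Suppose that an occurrence of $W_j$, $j\ge2$, in round $l$ begins with a move of length $\delta$. By the preceding paragraph, each of its moves $j$ has length at least $d^{-2l}\delta$, and so does the first move of each of its $l$ copies of $W_{j-1}$. By induction on $j$, all its moves have length at least $d^{-2l(j-1)}\delta$.

Likewise, round $l$ begins with a move of length at least $d^{-2(l-1)}$, and its word $W_{d-1}$ begins with a move of length at least $d^{-2l}$. Thus every move in round $l$ has length at least $d^{-2l(d-1)}$.

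If the $k$th move belongs to round $l$, then

$$k>\sum_{i=1}^{l-1}i^{d-2}\ge\frac{(l-1)^{d-1}}{d-1}.$$

Consequently, $\delta_k\ge\exp(-Ck^{1/(d-1)})$. Multiplying the inequalities (15) gives the bound on $v_k$. Each $x^k$ lies on a coordinate axis, so $v_k=\|x^k\|^2$. ∎

**Remark 4.1.** In this run each $y_i$ vanishes infinitely often, so the multipliers converge to the critical multiplier with $y=0$. A descent test would not exclude the run. Indeed, homogeneity gives $L(x^k,\lambda^k)=0$. For $k\ge2$, the function $\bar L_2(\cdot;\lambda^{k-1},r/t_k)$ is therefore negative at $x^k$, zero at $\bar x$, and positive at $x^{k-1}$.

A small modification shows that the exponent in Proposition 3.1 is optimal.

**Example 4.1.** Take (17) in two variables and append the constraint $\sqrt3\,x_1x_2=0$. The multiplier set now has dimension $3$, (H4) still holds, and $\|h(x)\|=\|x\|^2$. When $\mu_3=0$,

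$$\bar L_2(x;\mu,1)=-y_1x_1^2-y_2x_2^2+\tfrac12\|x\|^4.$$

The moves $2,1,2,1,\dots$ keep $\mu_3=0$ and always select the larger of $y_1$ and $y_2$. They are therefore global minimizers. Here $\delta_k=2^{1-k}$, and (15) gives $v_k=2^{-k^2/2+O(k)}$.

### 4.2 Twice continuously differentiable data

Under the smoothness assumed in [14], the summability in Theorem 3.1 cannot be strengthened, even in one variable.

**Theorem 4.2.** *Let $\{\delta_k\}\subset(0,1]$ be any summable sequence. There are a convex $C^2$ function $f:\mathbb R\to\mathbb R$, for which (H4) holds with $h(x)=x^2$, and an admissible run that solves every subproblem globally and satisfies (15). In particular, for each $\alpha>1$, such a run can have $v_k\ge k^{-\alpha k}$ for large $k$.*

*Proof.* Define $t_k$ and $v_k$ by (16), starting from $v_0=1$. Put $x^k=\sqrt{v_k}$ and $\lambda^k=-\sum_{j>k}\delta_j$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

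$$g(v)=\sum_{k\ge1}\delta_k\,\chi\!\left(\frac{v-v_k}{v_{k-1}-v_k}\right),\qquad f(x)=\int_0^{x^2}g(v)\,dv.$$

The function $g$ is continuous and nondecreasing, and it is smooth on $(0,\infty)$. It satisfies $g(0)=0$ and $g(v_k)=-\lambda^k$. Since $v_k\le\tau v_{k-1}$, we have $vg'(v)\le C\delta_k$ on $[v_k,v_{k-1}]$. Therefore

$$f''(x)=2g(x^2)+4x^2g'(x^2)\qquad(x\ne0)$$

is nonnegative and tends to $0$ as $x\to0$. Thus $f$ is convex and $C^2$, and (H4) holds with $\lambda^*=1$.

In the variables $v=x^2$ and $t$, the objective of the $k$th subproblem is the convex function

$$\int_0^vg+\lambda^{k-1}v+\frac{r(v^2+v_{k-1}^2)}{2t}+\frac{rt}2.$$

At $(v_k,t_k)$ its $v$-derivative is $-\lambda^k+\lambda^{k-1}+\delta_k=0$. In Variant V its $t$-derivative also vanishes, by (16). Hence these points are global minimizers, and they form an admissible run satisfying (15).

For the last assertion, take $\delta_k=k^{-\alpha'}$ with $1<\alpha'<\alpha$. ∎

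### 4.3 Problems without second-order sufficiency

Chains of inequalities $\lambda_{i+1}\ge\lambda_i^2$ are a standard source of weak error bounds [15] and of slow alternating projections [5, 6]. We use such a chain to show that the exponent $1/2$ in Theorem 3.3 is optimal.

**Theorem 4.3.** *For every $\alpha>1/2$, there are a problem defined by quadratic forms, whose unique solution satisfies (H4′), and an admissible run that solves every subproblem globally and has $v_k\ge k^{-\alpha k}$ for large $k$.*

*Proof.* Choose $p=2^l$, $l\ge1$, with $p/(2p-2)<\alpha$. Let $x=(y,z,\zeta)\in\mathbb R^l\times\mathbb R^l\times\mathbb R$, put $z_0=0$, and define

$$f=\|y\|^2,\qquad h_i=z_{i-1}^2+2y_iz_i\ \ (1\le i\le l),\qquad h_{l+1}=z_l^2-\zeta^2,\qquad h_{l+2}=2z_l\zeta.$$

Feasibility forces $\zeta=0$ and $z=0$, so the unique solution is $0$. Hypothesis (H4′) holds with $\lambda^*=0$.

Write $\Phi_\mu=\bar L_2(\cdot;\mu,1)$. Since $h_{l+1}^2+h_{l+2}^2=(z_l^2+\zeta^2)^2$, whenever $\mu_{l+2}=0$ we have

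$$\Phi_\mu(y,z,\zeta)=\Phi_\mu(y,z,0)+z_l^2\zeta^2-\mu_{l+1}\zeta^2+\tfrac12\zeta^4. \tag{18}$$

For $0<\sigma\le1/2$, let

$$\Gamma(\sigma)=(\sigma,\sigma^2,\sigma^4,\dots,\sigma^p,0)\in\mathbb R^{l+2},$$

and let $\Gamma^0(\sigma)$ be the same vector with the entry $\sigma^p$ replaced by $0$. Then

$$L\big((y,z,0),\Gamma(\sigma)\big)=\sum_{i=1}^l\big(y_i+\Gamma_i(\sigma)z_i\big)^2\ge0. \tag{19}$$

Starting from $\mu^0=\Gamma(1/2)$, we alternate two kinds of steps.

*Step from $\mu=\Gamma(\sigma)$.* By (18) and (19), $\xi=(0,0,\sigma^{p/2})$ globally minimizes $\Phi_\mu$. The new multiplier is $\Gamma^0(\sigma)$, and the step has length $\sigma^p$.

*Step from $\mu=\Gamma^0(\sigma)$.* For $0<\theta\le\sigma$, define

$$\pi_0=0,\qquad \pi_i=\frac{\pi_{i-1}+\Gamma_i(\sigma)-\Gamma_i(\theta)}{2\Gamma_i(\theta)}\quad(1\le i\le l).$$

These numbers are nonnegative and continuous in $\theta$. The last one vanishes at $\theta=\sigma$ and tends to infinity as $\theta\to0$. We can therefore fix $\theta\in(0,\sigma)$ with $\pi_l=\theta^p$.

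Let $\xi$ have coordinates $z_i=\sqrt{\pi_i}$, $y_i=-\Gamma_i(\theta)z_i$ and $\zeta=0$. Then $\mu+h(\xi)=\Gamma(\theta)$, and hence

$$\Phi_\mu(x)=L(x,\Gamma(\theta))+\tfrac12\|h(x)-h(\xi)\|^2-\tfrac12\|h(\xi)\|^2.$$

On $\{\zeta=0\}$, the first two terms are nonnegative by (19), and both vanish at $\xi$. Since $\mu_{l+1}=0$, (18) shows that $\xi$ is a global minimizer. This step has length at least $\theta^p$.

*The resulting run.* In both kinds of steps, $\nabla_xL(\xi,\mu+h(\xi))=\nabla\Phi_\mu(\xi)=0$. The $i$th coordinate of every multiplier lies in $[0,\Gamma_i(1/2)]$, so all steps have length less than $1$. The recursion gives $\pi_{i-1}\le2\Gamma_i(\theta)\pi_i\le\pi_i$, and $\pi_l\le1$, so the points $\xi$ are bounded. Thus Lemma 4.1 applies.

The same recursion gives

$$\sigma-\theta=2\theta\pi_1\le\pi_l\prod_{i=1}^l2\Gamma_i(\theta)=p\,\theta^{2p-1}.$$

By the mean value theorem,

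$$\theta^{-(2p-2)}-\sigma^{-(2p-2)}\le(2p-2)\,\theta^{-(2p-1)}(\sigma-\theta)\le p(2p-2).$$

After $k$ steps, the parameter is therefore at least $ck^{-1/(2p-2)}$, and $\delta_k\ge ck^{-p/(2p-2)}$. By (15),

$$v_k\ge c^k(k!)^{-p/(2p-2)}\ge k^{-\alpha k}$$

for large $k$. ∎

When its subproblems have minimizers, the exact algorithm of [14, Sect. 2] terminates finitely if the sharp dual problem has a solution. Our last example shows that these assumptions do not give Algorithm 1 a superlinear rate.

**Example 4.2.** On $\mathbb R^2$, let

$$f(x)=-\tfrac12\|x\|^2,\qquad h(x)=(x_1^2-x_2^2,\ 2x_1x_2).$$

Here $\|h(x)\|=\|x\|^2$, so $\bar L_1(\cdot;0,1/2)\equiv0$ and $(0,1/2)$ solves the sharp dual problem. The sharp subproblem has the minimizer $0$ whenever $r\ge\frac12+\|\lambda\|$. For smaller $r$ it is unbounded below, so the comparison with the exact algorithm is restricted to starting values in this range. That algorithm then stops at once if the inequality is strict, as it is for the starting values below.

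At $\mu=(1/2,0)$ we have $\bar L_2(x;\mu,1)=-x_2^2+\frac12\|x\|^4$. Its global minimizer $(0,1)$ leads to the multiplier $(-1/2,0)$. By symmetry, the next step returns to $(1/2,0)$. Lemma 4.1 gives an admissible run with $\delta_k=1$ and $v_k\ge r^{-k}v_0$.

No other multiplier rule removes this obstruction. For any $\bar\lambda^k$, the least eigenvalue of the quadratic form $L(\cdot,\bar\lambda^k)$ is $-\frac12-\|\bar\lambda^k\|$. Global minimization in $x$ therefore gives

$$v_{k+1}=\frac{t_{k+1}}{r_k}\left(\frac12+\|\bar\lambda^k\|\right)\ge\frac{t_{k+1}}{2r_k}.$$

Under (H3), with bounded penalty parameters and global minimizers, the ratio $v_{k+1}/v_k$ thus stays away from zero.

## 5 Conclusions

For admissible runs, the superlinear decrease of infeasibility found in [14] does not require LICQ. It is enough that one multiplier satisfy SOSC, even if the dual sequence tends to a critical multiplier. With Lipschitz Hessians and a multiplier set of dimension $d\ge2$, the exact worst-case exponent is $d/(d-1)$. For $d\ge3$ this is strictly worse than the exponent $2$ guaranteed by approximate second-order points, so accepting first-order stationary points has a cost that grows with the degeneracy.

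The results count outer iterations and assume that the safeguard eventually becomes inactive. We have not treated a safeguard that acts infinitely often. We have also not determined the best $\beta$ in Theorem 3.2(b), or whether Proposition 3.1 is optimal for $d=2$.
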